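# Graph Neural Tangent Kernel: Sharp Limits of Transfer from Small Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph neural tangent kernel (GNTK) of a small sampled graph has been proposed as a way to predict how a graph neural network learns on a large graph. We determine how far such predictions can reach. Consider a ReLU network with one graph convolutional layer of width $F$. Up to logarithmic factors,

$$n\asymp t\cdot\min\{t,F^2\}$$

sampled nodes are necessary and sufficient to estimate all eigenvalues of the graphon NTK above $1/t$ to constant relative accuracy. The same number is necessary and sufficient to predict kernel training up to time $t$. The GNTK of the sample attains this bound on every measurable graphon. The lower bound holds for every estimator, even when the graphon is known to consist of two cliques. For signals bounded away from zero, the dependence on width is abrupt: the predictable training time falls from about $n$ to about $\sqrt n$ as $F$ crosses $n^{1/4}$. Smooth activations incur no width penalty.

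## 1 Introduction

Social, biological and recommendation networks are often too large for repeated training of graph neural networks (GNNs). A common remedy is to work on a sample of the nodes. Graphons, the limits of dense graph sequences (Lovász, 2012), justify this practice: a GNN with given weights has similar outputs on a large graph and on a moderate sample from it (Ruiz et al., 2020; Keriven et al., 2020).

The training process is described, to first order in the weights, by the neural tangent kernel (NTK) of Jacot et al. (2018). Each eigenvalue of this kernel is a rate of learning, so a direction with eigenvalue $\lambda$ is fitted in time about $1/\lambda$. Krishnagopal and Ruiz (2023) introduced the graphon NTK (WNTK) and gave convergence theorems for the GNTK and for each of its eigenvalues. They drew two applications. A kernel model fitted on a small graph can be transferred to a large one, and the speed of learning along an eigendirection can be estimated on the small graph.

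Both applications depend on how deep into the spectrum the small graph sees. Estimating a learning time $1/\lambda$ requires relative accuracy in $\lambda$. Under random node sampling, even the leading eigenvalue can fluctuate by $n^{-1/2}$. An operator norm bound, however sharp, therefore certifies nothing below that level. This leaves open whether smaller eigenvalues can be recovered, by the GNTK or by any other method.

### 1.1 Contributions

We settle this question, up to logarithms, for a ReLU graph convolutional layer followed by a linear readout. This is the architecture in the regression experiments of Krishnagopal and Ruiz (2023). Table 1 summarizes the answer (Thms. 5.1 and 5.2).

**Table 1.** Minimax limits for a sample of $n$ nodes, up to logarithmic factors.

| Signals | Width | Smallest resolvable eigenvalue | Longest predictable time |
|---|---|---|---|
| Bounded | $F\ll n^{1/4}$ | $F^2/n$ | $n/F^2$ |
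| Also bounded away from zero | $F\ll n^{1/4}$ | $1/n$ | $n$ |
| Either class | $F\gg n^{1/4}$ | $1/\sqrt n$ | $\sqrt n$ |

For the lower bound, we construct two signals on one graphon that an $n$-node sample cannot reliably distinguish (Sec. 6). A certain WNTK eigenvalue is exactly zero for the first signal and of the order in Table 1 for the second. A corresponding target is never learned under the first signal and is learned under the second.

For the upper bound, we show that the GNTK is accurate in a relative sense down to the same level (Thm. 5.3). For narrow networks this goes well below $n^{-1/2}$. No smoothness of the graphon and no eigengap are assumed.

## 2 Related Work

**Graph kernels and size transfer.** The GNTK is due to Du et al. (2019a), and the closest work to ours is Krishnagopal and Ruiz (2023). Their results are stated for arbitrary depth and fixed weights. They bound additive errors and contain no lower bounds. Our proofs do not use their theorems. Keriven et al. (2020) obtained rates of order $n^{-1/2}$ for GNN outputs on dense random graphs, and Keriven and Viegas (2026) turn such rates into generalization bounds. Cerviño et al. (2023) compare graph and graphon gradients. Yan et al. (2026) do so for continuous-depth models with smooth activations. These estimates are also additive.

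**Relative eigenvalue bounds.** When the inputs to a kernel are observed exactly, relative bounds are well developed (Jirak and Wahl, 2018; Araya Valdivia, 2018; Barzilai and Shamir, 2024). We use the regularized form familiar from kernel regression (Caponnetto and De Vito, 2007). These results do not cover the GNTK, because its inputs are neighborhood averages estimated from the sample, and its feature map is discontinuous in those inputs.

**Activation patterns.** Counting the neurons that switch under a perturbation is standard in NTK analysis (Du et al., 2019b). The $n^{-1/2}$ regime reflects the Hölder-$1/2$ behavior of the ReLU tangent feature map (Bietti and Mairal, 2019). To go below that regime we use a log-determinant potential, a device from bandit theory and online row sampling (Abbasi-Yadkori et al., 2011; Cohen et al., 2016). Here the potential is followed along one Gaussian weight. Our lower bounds use Le Cam's two-point method (Tsybakov, 2009).

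## 3 Graph and Graphon Networks

Fix the number of filter taps $K\ge2$ and of input features $F_0\ge1$, and put $d=KF_0$. Constants $c,C>0$ may depend on $K$ and $F_0$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2[0,1]$ norm or an operator norm, and $\|y\|_n^2=n^{-1}\sum_i y_i^2$.

### 3.1 Graph Networks

Let $W:[0,1]^2\to[0,1]$ be symmetric and measurable. Let $X:[0,1]\to\mathbb R^{F_0}$ be a measurable signal with $|X|\le1$.

Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. Given these points, join each pair $i\ne j$ independently with probability $W(u_i,u_j)$. Let $A_n$ be the adjacency matrix divided by $n$, and set $[x_n]_i=X(u_i)$. The points $u_i$ are not observed. Sampling with replacement from a large finite graph is the special case in which $W$ is that graph's induced graphon.

The GNN output at node $i$ is

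$$F^{-1/2}\sum_{\ell=1}^F a_\ell\,\sigma(w_\ell^\top\hat z_i),\qquad \hat z_i=\big([A_n^kx_n]_i\big)_{k=0}^{K-1}\in\mathbb R^d,$$

where $\sigma(s)=\max(s,0)$ and $\sigma'(0)=0$. The initial weights $\mathcal H=(w_\ell,a_\ell)_{\ell\le F}$ have independent $N(0,1)$ entries and are independent of the sample.

### 3.2 Graphon Networks

Let $Tg(u)=\int_0^1W(u,v)g(v)\,dv$. The graphon network has the same weights, with $\hat z_i$ replaced by

$$Z(u)=\big(T^kX(u)\big)_{k=0}^{K-1}.$$

We write $z_i=Z(u_i)$. Both $z_i$ and $\hat z_i$ have norm at most $\sqrt K$.

## 4 Graph and Graphon Tangent Kernels

### 4.1 Kernels and Training

At input $z$, the gradient of the network with respect to its weights is

$$\psi(z)=F^{-1/2}\big(\mathbf 1\{w_\ell^\top z>0\}\,B_\ell z\big)_{\ell\le F},\qquad B_\ell=\begin{pmatrix}a_\ell I_d\\ w_\ell^\top\end{pmatrix}.$$

Define $(Jv)(u)=v^\top\psi(Z(u))$ and $[J_nv]_i=v^\top\psi(\hat z_i)$. Taking adjoints for the norms above, the WNTK and the GNTK are

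$$\Theta=JJ^*,\qquad \Theta_n=J_nJ_n^*.$$

Their eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are padded with zeros. The operator $\Theta_n$ has the same nonzero spectrum as the step-function kernel it induces on $[0,1]$.

For a target $Y\in L^2[0,1]$ with labels $[y_n]_i=Y(u_i)$, kernel training is given by the flows

$$\dot\theta=J^*(Y-J\theta),\qquad \dot\theta_n=J_n^*(y_n-J_n\theta_n),\qquad \theta(0)=\theta_n(0)=0.$$

The function $J\theta_n(t)$ is the model fitted on the sample and transferred to the graphon. We measure progress by the decrease in squared loss:

$$\Pi(t)=\|Y\|^2-\|Y-J\theta(t)\|^2,\qquad \Pi_n(t)=\|y_n\|_n^2-\|y_n-J_n\theta_n(t)\|_n^2.$$

Targets satisfy $\|Y\|\le1$. They may depend on $\mathcal H$, so that eigenfunctions of $\Theta$ are allowed, but they may not depend on the sample.

### 4.2 Resolution and Horizon

An *estimator* is any possibly randomized function of $(\mathcal H,A_n,x_n)$. When predicting training, it also receives $y_n$. Let $\mathcal C$ be a class of pairs $(W,X)$.

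The *resolution* $\lambda_*$ is the infimum of the levels $\lambda>0$ for which some estimator satisfies

$$|\hat\lambda_p-\lambda_p(\Theta)|\le\tfrac14\big(\lambda_p(\Theta)+\lambda\big)\quad\text{for all }p\tag{1}$$

with probability at least $2/3$, for every pair in $\mathcal C$. In particular, (1) determines every eigenvalue above $\lambda$ within a factor of two.

The *horizon* $t_*$ is the supremum of the times $t_0$ for which some estimator satisfies

$$|\hat\Pi(t)-\Pi(t)|\le\tfrac14\quad\text{for all }t\le t_0\tag{2}$$

with probability at least $2/3$, for every pair in $\mathcal C$ and every target. Probabilities are over the weights, the sample and the estimator's own randomness.

## 5 Width Limits What a Small Graph Can Predict

Our main result determines both quantities. The lower bounds in this section are proved in Appendix A, and the upper bounds in Appendices B and C.

**Theorem 5.1.** *Let $\mathcal C$ contain all graphons and all signals with $|X|\le1$. For $n,F\ge C$, both $\lambda_*$ and $1/t_*$ lie between*

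$$c\,\min\Big\{\frac{F^2}{n\log F},\frac1{\sqrt n}\Big\}\qquad\text{and}\qquad C(\log n)^4\min\Big\{\frac{F^2}{n},\frac1{\sqrt n}\Big\}.$$

Solving for $n$ gives the sample size $t\cdot\min\{t,F^2\}$, up to logarithms. At fixed width, the sample must grow in proportion to the training time. At very large width, it must grow quadratically. Thus the wide regime, in which the NTK best describes the network, is also the one in which its worst-case dynamics are hardest to infer from a subgraph. Since the lower bound covers every estimator, denoising the graph or estimating the graphon first cannot avoid this cost.

The rate $F^2/n$ is caused by nodes with small features. Once these are excluded, the gradual loss becomes a jump.

**Theorem 5.2.** *Let $\mathcal C$ contain all graphons and all signals with $1/2\le|X|\le1$, and let $n,F\ge C$.*

1. *If $F\le c\,n^{1/4}(\log n)^{-3/2}$, then $\lambda_*$ and $1/t_*$ lie between $c/n$ and $C\log n/n$.*
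2. *If $F\ge C\,n^{1/4}(\log n)^{1/2}$, then they lie between $c/\sqrt n$ and $C\sqrt{\log n/n}$.*

Multiplying the width by a factor of order $\log^2n$ can therefore shorten the horizon by a factor of almost $\sqrt n$.

The upper bounds in both theorems are attained by the GNTK itself. They follow from the next result with $\eta=1/4$. It also controls the transferred predictor.

**Theorem 5.3.** *For each $\eta\in(0,1)$ there is $C=C(\eta,K,F_0)$ such that the following holds for all $W,X,Y$ as above, all $F\ge1$ and all $n\ge C$. Suppose that one of these conditions is met:*

- *(a) $\lambda\ge CF^2(\log n)^4/n$;*
- *(b) $\lambda\ge C\sqrt{\log n/n}$;*
- *(c) $\lambda\ge C\log n/n$, $|X|\ge1/2$, and $F\le n^{1/4}/(C\log^{3/2}n)$.*

*Then, with probability at least $1-\eta$, for all $p\ge1$ and all $t\le1/\lambda$,*

$$|\lambda_p(\Theta_n)-\lambda_p(\Theta)|\le\eta\big(\lambda_p(\Theta)+\lambda\big),$$

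$$\|J\theta_n(t)-J\theta(t)\|\le\eta,\qquad|\Pi_n(t)-\Pi(t)|\le\eta.$$

The width penalty comes from the kink of the ReLU. If $\sigma$ is replaced by an activation with bounded Lipschitz derivative, such as $\tanh$, the conclusions of Thm. 5.3 hold for $\lambda\ge C\log n/n$ at every width. This is shown at the end of Appendix C.

## 6 A Two-Clique Example

Let $W$ equal $1$ on $U_1^2\cup U_2^2$ and $0$ elsewhere, where $U_1=[0,1/2)$ and $U_2=[1/2,1]$. We use scalar signals, padded with zeros if $F_0>1$. Set $\varepsilon=1/(20\sqrt n)$, and take an integer $m$ and a scale $r$ with

$$m\ge3,\qquad 15m\varepsilon\le r\le\tfrac12.\tag{3}$$

Divide each $U_b$ into cells $U_{b,1},\dots,U_{b,m}$ of measure $1/(4m)$ and a remainder of measure $1/4$. Put

$$s_j=r\Big(1+\frac{j}{m+1}\Big),\qquad 0\le j\le m+1.$$

The signal $X^0$ equals $s_j$ on $U_{1,j}\cup U_{2,j}$. On each remainder, it equals $+1$ on one half and $-1$ on the other. The signal $X^1$ is obtained by changing $-1$ to $+1$ on a set of measure $\varepsilon/2$ in $U_2$. Superscripts will indicate which signal is used. With $\nu=3r/8$,

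$$TX^0=\nu,\qquad TX^1=\nu+\varepsilon\mathbf 1_{U_2},\qquad T^k=2^{1-k}T\quad(k\ge1).\tag{4}$$

Under $X^0$, the twin cells $U_{1,j}$ and $U_{2,j}$ have identical features. Under $X^1$, their features differ by an angle of order $\varepsilon/r$, and a neuron whose kink falls between them can tell them apart.

Informally, the rates arise as follows. Some neuron splits some pair once $mF\varepsilon/r$ is a large constant. Such a split creates an eigenvalue of order at least $r^2/(mF)$, provided other neurons isolate the pair from its neighbors. Isolation allows $m$ to be nearly as large as $F$. Taking $r\approx F^2\varepsilon$ then gives the eigenvalue $F^2/n$, and $r$ reaches constant size at $F\approx n^{1/4}$. The precise statement is the following.

**Proposition 6.1.** *For $n,F\ge C$, there are $m,r$ satisfying (3), a number*

$$\lambda_0\ge c\min\{F^2/(n\log F),\,n^{-1/2}\},$$

*and an event $E$ determined by $\mathcal H$, with $\mathbb P(E)\ge0.9$, on which the following hold.*

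1. *$\lambda_{m+3}(\Theta^0)=0$ and $\lambda_{m+3}(\Theta^1)\ge\lambda_0$.*
2. *For an index $j$ determined by $\mathcal H$, the unit-norm target $Y=\sqrt{2m}\,(\mathbf 1_{U_{1,j}}-\mathbf 1_{U_{2,j}})$ has $\Pi^0\equiv0$ and $\Pi^1(1/\lambda_0)\ge4/5$.*

*One may take $r=1/2$ if $F\ge Cn^{1/4}\sqrt{\log n}$, and $j=1$ if $F\ge C\sqrt n$.*

## 7 Conclusions

For a ReLU GNN with one hidden layer, an $n$-node sample resolves the graphon NTK down to $\min\{F^2/n,n^{-1/2}\}$ and predicts kernel training until the reciprocal time, up to logarithms. The GNTK attains these limits, and no estimator improves on them in the worst case.

The results concern kernel training, which at finite width is the linearization of network training. Logarithmic gaps remain, and we do not determine the rates for deeper networks. For $F\ll\sqrt n$, the hard target depends on the initial weights. A target fixed before initialization may have a longer horizon in that range. The eigenvalue results are unaffected by this distinction.

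## A Proof of the Lower Bounds

### A.1 Proof of Proposition 6.1

**The signal $X^0$.** By (4), $Z^0$ takes at most $m+2$ values, so $\Theta^0$ has rank at most $m+2$. Moreover, $Z^0$ is constant on each pair of twin cells. Hence $(J^0)^*Y=0$ for every $j$, and $\Pi^0\equiv0$.

**Thresholds under $X^1$.** Let $\varrho=X^1/TX^1$. For $0\le j\le m+1$, set

$$\alpha_j=\frac{s_j}{\nu+\varepsilon},\qquad\beta_j=\frac{s_j}{\nu}\in\Big[\frac83,\frac{16}3\Big].$$

Then $\varrho=\alpha_j$ on $U_{2,j}$ and $\varrho=\beta_j$ on $U_{1,j}$. On the remainders, either $\varrho<0$ or $\varrho\ge1/(\nu+\varepsilon)\ge\alpha_{m+1}$.

By (3), $2\varepsilon/r\le\varepsilon/(\nu+\varepsilon)\le8\varepsilon/(3r)$. Consequently,

$$\frac{5\varepsilon}{r}\le\beta_j-\alpha_j\le\frac{15\varepsilon}{r}\le\frac1m,\qquad \alpha_{j+1}-\beta_j\ge\frac{8}{3(m+1)}-\frac1m\ge\frac1m.\tag{5}$$

Call $(\alpha_j,\beta_j)$, $1\le j\le m$, the *short gaps*, and $(\beta_j,\alpha_{j+1})$, $0\le j\le m$, the *long gaps*. They are disjoint, lie in $[0,6]$, and contain no value of $\varrho$.

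By (4), the preactivation of neuron $\ell$ is $w'_\ell X^1+w''_\ell TX^1$. Here $w'_\ell$ is the first coordinate of $w_\ell$, and $w''_\ell$ is an independent centered Gaussian with variance in $[1,4/3]$.

Call the neuron *usable* if $w'_\ell>0$ and $|a_\ell|\ge1$, and define its threshold by $\tau_\ell=-w''_\ell/w'_\ell$. For a usable neuron, the column of $J^1$ belonging to $w'_\ell$ is

$$F^{-1/2}a_\ell\,X^1\,\mathbf 1\{\varrho>\tau_\ell\}.\tag{6}$$

Given usability, $\tau_\ell$ is Cauchy with scale in $[1,2/\sqrt3]$. So there is an absolute $c_0>0$ such that, for each interval $I\subset[0,6]$, a neuron is usable with threshold in $I$ with probability at least $c_0\operatorname{length}(I)$.

For $\kappa>0$, let $E$ be the event that all long gaps and at least three short gaps each contain at least $\kappa$ usable thresholds. Put

$$\lambda_0=\frac{\kappa r^2}{16Fm}.$$

**Consequences of $E$.** Take the long gaps and the first three such short gaps, and number them $0,\dots,m+3$ from left to right. Let $g_q=X^1\mathbf 1\{\varrho>\tau\}$ for any $\tau$ in gap $q$. Then

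$$g_{q-1}-g_q=X^1\mathbf 1_{D_q},\qquad 1\le q\le m+3,$$

where the sets $D_q$ are disjoint and each is one cell or a pair of twin cells. Let $\mathcal V$ be the span of these $m+3$ functions.

Take $h=\sum_qh_qX^1\mathbf 1_{D_q}\in\mathcal V$ and set $h_0=h_{m+4}=0$. Then

$$h=\sum_{q=0}^{m+3}(h_{q+1}-h_q)\,g_q,\qquad \|h\|^2\ge\frac{r^2}{4m}\sum_qh_q^2.$$

Suppose gap $q$ contains $k_q\ge\kappa$ usable thresholds. For each of these neurons, give column (6) the coefficient $\sqrt F\,(h_{q+1}-h_q)/(k_qa_\ell)$. Set all other coefficients to zero. The resulting vector $v$ satisfies

$$J^1v=h,\qquad |v|^2\le\frac{4F}{\kappa}\sum_qh_q^2\le\frac{\|h\|^2}{\lambda_0}.\tag{7}$$

Since $\|h\|^2=v^\top(J^1)^*h\le|v|\,|(J^1)^*h|$, we obtain $\langle h,\Theta^1h\rangle\ge\lambda_0\|h\|^2$ on $\mathcal V$. The min-max principle gives part 1.

Let $j$ index the first selected short gap, and put $j=1$ outside $E$. On $E$ we have $Y\in\mathcal V$, so $Y=J^1v$ with $|v|^2\le1/\lambda_0$. The loss at time $t$ is therefore

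$$\|e^{-t\Theta^1}J^1v\|^2\le|v|^2\sup_{x\ge0}xe^{-2tx}\le\frac1{2et\lambda_0}.$$

This is less than $1/5$ at $t=1/\lambda_0$, which proves part 2.

It remains to choose $m,r,\kappa$. Let $A_0$ be a sufficiently large absolute constant, and take $n,F$ large in terms of $A_0$.

**Case $F\varepsilon\ge A_0/3$.** Take $m=3$, $r=1/2$ and $\kappa=5c_0F\varepsilon$. Condition (3) holds for large $n$. Each of the seven gaps has length at least $10\varepsilon$, so its number of usable thresholds is binomial with mean at least $2\kappa$. Chebyshev's inequality gives $\mathbb P(E^c)\le14/\kappa\le0.1$. Here $\lambda_0=5c_0\varepsilon/192$ and $j=1$.

**Case $F\varepsilon<A_0/3$.** Take $\kappa=1$ and

$$m=\min\Big\{\Big\lfloor\frac{F}{A_0\log F}\Big\rfloor,\Big\lceil\frac{A_0}{F\varepsilon}\Big\rceil\Big\},\qquad r=\min\Big\{\frac12,\frac{mF\varepsilon}{2A_0}\Big\}.$$

For large $F$ we have $m\ge3$. Since $mF\varepsilon\le2A_0$,

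$$\frac{mF\varepsilon}{4A_0}\le r\le\frac{mF\varepsilon}{2A_0}.$$

In particular, (3) holds once $F\ge60A_0$.

By (5), some long gap has no usable threshold with probability at most $(m+1)e^{-c_0F/m}\le F^{1-c_0A_0}$. Each short gap has length at least $10A_0/(mF)$. Form three disjoint groups of $\lfloor m/3\rfloor\ge m/6$ short gaps. Each group has no usable threshold with probability at most $e^{-c_0A_0}$. Hence $\mathbb P(E)\ge0.9$, and

$$\lambda_0\ge\frac{mF\varepsilon^2}{256A_0^2}\ge c\min\Big\{\frac{F^2}{n\log F},\frac1{\sqrt n}\Big\}.$$

Finally, $F\ge Cn^{1/4}\sqrt{\log n}$ implies $F^2\varepsilon/\log F\ge4A_0^2$ for large $C$. The second term then attains the minimum defining $m$, so $r=1/2$. ∎

### A.2 Lower Bounds in Theorems 5.1 and 5.2

Let the *type* of a sampled node consist of its cell or remainder, together with its signal value. The types are independent and identically distributed. Given $\mathcal H$, the data $(A_n,x_n,y_n)$ are the same function of the types under both signals.

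The two type distributions differ in only two atoms, whose masses change from $1/8$ to $1/8\pm\varepsilon/2$. Their $\chi^2$ divergence is $4\varepsilon^2$, which also bounds their Kullback–Leibler divergence. By tensorization and Pinsker's inequality, the conditional laws of the data have total variation distance at most $\sqrt{2n\varepsilon^2}<0.1$.

Fix $\mathcal H\in E$ and $\lambda\le\lambda_0$. Condition (1) requires $\hat\lambda_{m+3}\le\lambda_0/4$ under $X^0$ and $\hat\lambda_{m+3}\ge\lambda_0/2$ under $X^1$. These requirements are incompatible. So are the two versions of (2) when $t_0\ge1/\lambda_0$.

In either problem, the two conditional success probabilities therefore sum to at most $1.1$. Averaging over $\mathcal H$, they sum to at most $0.9\cdot1.1+0.1\cdot2<4/3$. One of them is below $2/3$, so

$$\lambda_*\ge\lambda_0,\qquad 1/t_*\ge\lambda_0.$$

This proves the lower bound in Thm. 5.1. When $r=1/2$, both signals satisfy $1/2\le|X|\le1$, which gives the lower bound in Thm. 5.2(2).

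For Thm. 5.2(1), take $W=0$ and a set $S$ of measure $1/(20n)$. Let

$$X^0=1,\qquad X^1=1-2\cdot\mathbf 1_S,\qquad Y=\sqrt{20n}\,\mathbf 1_S.$$

The data coincide unless a sampled point lies in $S$, so their total variation distance is at most $1/20$.

The operator $\Theta^0$ has rank at most one, with range in the constant functions. Thus $\Pi^0\le1/20$.

Under $X^1$, the features are $\pm e_1$, and $\psi(e_1)\perp\psi(-e_1)$. Each of $|\psi(\pm e_1)|^2$ has mean $1$ and variance $O(1/F)$. For large $F$, both exceed $1/2$ with probability at least $0.9$. On that event, $\lambda_2(\Theta^1)\ge1/(40n)$, and $Y$ is an eigenfunction with eigenvalue at least $1/(40n)$. Hence $\Pi^1(40n)\ge1-e^{-2}$. The preceding testing argument applies with $\lambda_0=1/(40n)$. ∎

## B Proof of Relative Stability

The first lemma says that, at most positions, a thin slab of data is spectrally dominated by the data on either side of it. It requires no regularity of the data.

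**Lemma B.1.** *Let $Q\subset\{1,\dots,n\}$. For $i\in Q$, let $\tau_i\in\mathbb R$ and $\xi_i\in\mathbb R^N$ with $|\xi_i|^2\le K$. For an interval $I$, put*

$$M(I)=\frac1n\sum_{i\in Q:\,\tau_i\in I}\xi_i\xi_i^\top.$$

*For any $\gamma,\mu>0$ there is $\Delta:\mathbb R\to[0,\infty)$ with $\int\Delta\le4\gamma N\log(1+K/\mu)$ such that, for every $s$,*

$$M([s-\gamma,s+\gamma])\preceq(e^{\Delta(s)}-1)\big(\mu I_N+M(I)\big)$$

*holds both for $I=(-\infty,s-\gamma)$ and for $I=(s+\gamma,\infty)$.*

*Proof.* The function $\Phi(s)=\log\det(I_N+M((-\infty,s))/\mu)$ is nondecreasing, and rises from $0$ to at most $N\log(1+K/\mu)$. Set

$$\Delta_-(s)=\Phi((s+\gamma)+)-\Phi(s-\gamma),$$

where the first term is a right limit. Each jump of $\Phi$ contributes on an interval of length $2\gamma$. Hence $\int\Delta_-\le2\gamma N\log(1+K/\mu)$.

Write $P=\mu I_N+M((-\infty,s-\gamma))$ and $V=M([s-\gamma,s+\gamma])$. Then

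$$e^{\Delta_-(s)}=\det(I_N+P^{-1/2}VP^{-1/2})\ge1+\|P^{-1/2}VP^{-1/2}\|,$$

so $V\preceq(e^{\Delta_-(s)}-1)P$. Reflecting the line gives a function $\Delta_+$ for the other side. Take $\Delta=\Delta_-+\Delta_+$. ∎

**Proposition B.2.** *For $\rho\in(0,1)$ there is $C_1=C_1(\rho,K,d)$ with the following property. Let $n\ge C_1$ and $\delta\ge n^{-1/2}$. Let $z_i,\hat z_i\in\mathbb R^d$, $i\le n$, be deterministic, with $|z_i|\le\sqrt K$ and $|\hat z_i-z_i|\le\delta$. Put*

$$r=C_1F^2\delta(\log n)^{5/2},\qquad r_*=\max\big(\{0\}\cup\{|z_i|:|z_i|\le r\}\big),$$

*and define $[\tilde Jv]_i=v^\top\psi(z_i)$. If $\lambda\ge C_1\delta(\delta+r_*)$, then with probability at least $1-\rho$ over $\mathcal H$,*

$$\|(J_n-\tilde J)v\|_n^2\le\rho^2\big(\|\tilde Jv\|_n^2+\lambda|v|^2\big)\quad\text{for all }v.\tag{8}$$

*Proof.* Say that neuron $\ell$ *flips* at node $i$ if $\mathbf 1\{w_\ell^\top\hat z_i>0\}\ne\mathbf 1\{w_\ell^\top z_i>0\}$. A flip implies

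$$|w_\ell^\top z_i|\le|w_\ell^\top(\hat z_i-z_i)|.\tag{9}$$

For $z_i\ne0$, its probability is at most $\delta/|z_i|$. This is trivial if $|z_i|\le\delta$. Otherwise the probability is the angle between $z_i$ and $\hat z_i$ divided by $\pi$, and the angle is at most $\arcsin(\delta/|z_i|)$.

Write $\psi(\hat z_i)-\psi(z_i)=\phi_i+\chi_i$, with blocks

$$\phi_{i,\ell}=F^{-1/2}\mathbf 1\{w_\ell^\top\hat z_i>0\}B_\ell(\hat z_i-z_i),$$

$$\chi_{i,\ell}=F^{-1/2}\big(\mathbf 1\{w_\ell^\top\hat z_i>0\}-\mathbf 1\{w_\ell^\top z_i>0\}\big)B_\ell z_i.$$

Call node $i$ *small* if $|z_i|\le r$, and *large* otherwise.

**Step 1: the continuous part and the small nodes.** We have $\mathbb E|\phi_i|^2\le2\delta^2$. The flip probability and (9) give $\mathbb E|\chi_i|^2\le\delta|z_i|+\delta^2$. By Markov's inequality, with probability at least $1-\rho/4$,

$$\frac1n\sum_i|\phi_i|^2+\frac1n\sum_{i\text{ small}}|\chi_i|^2\le\frac4\rho(3\delta^2+\delta r_*)\le\frac{\rho^2\lambda}{4}.$$

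Since $(x+y)^2\le2x^2+2y^2$, it now suffices to prove

$$\frac1n\sum_{i\text{ large}}(v^\top\chi_i)^2\le\frac{\rho^2}{4}\big(\|\tilde Jv\|_n^2+\lambda|v|^2\big).\tag{10}$$

**Step 2: each large node has few flips.** We may assume that a large node exists. Then $r<\sqrt K$, which forces $F\le n$.

Put $\beta=6(d+1)\log n$. Gaussian tail bounds give

$$\max_\ell\,(a_\ell^2+|w_\ell|^2)\le\beta\tag{11}$$

except with probability $2(d+1)/n^2$.

At a large node, the flips are independent and each has probability at most $\delta/r\le1/(2F)$. The probability of at least $k$ flips is thus at most $2^{-k}$. Except with probability $1/n$, every large node has at most $3\log n$ flips.

Split $v$ into blocks $v_\ell$, and let $\omega_\ell=B_\ell^\top v_\ell$. Under (11), $\omega=(\omega_\ell)_\ell$ satisfies $|\omega|^2\le\beta|v|^2$. By Cauchy–Schwarz, the left side of (10) is at most

$$3\log n\,\sum_{\ell}\frac1{nF}\sum_{\substack{i\text{ large}\\ \ell\text{ flips at }i}}(\omega_\ell^\top z_i)^2.\tag{12}$$

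**Step 3: moving one kink across the data.** Partition the large nodes into $2d$ classes according to the index and sign of a coordinate of $z_i$ of largest magnitude. Each class $Q$ has a signed coordinate vector $e_Q$ with $e_Q^\top z_i\ge r/\sqrt d$ for $i\in Q$.

Fix $Q$ and $\ell$. Write $w_\ell=s\,e_Q+w^\perp$ with $w^\perp\perp e_Q$, so that $s\sim N(0,1)$. For $i\in Q$,

$$w_\ell^\top z_i=(s-\tau_i)\,e_Q^\top z_i,\qquad \tau_i=-\frac{(w^\perp)^\top z_i}{e_Q^\top z_i}.$$

By (9) and (11), a flip at $i$ implies $|s-\tau_i|\le\gamma$, where $\gamma=\sqrt{\beta d}\,\delta/r$.

Define $\xi_i\in\mathbb R^{Fd}$ to have block $F^{-1/2}z_i$ in position $\ell$, and block $F^{-1/2}\mathbf 1\{w_k^\top z_i>0\}z_i$ in each position $k\ne\ell$. Then $|\xi_i|^2\le K$, and neither $\xi_i$ nor $\tau_i$ depends on $s$.

Apply Lemma B.1 with $\mu=\lambda/(2\beta)$, conditionally on all weights other than $s$. Write $\Delta_{\ell,Q}=\Delta(s)$. Since the density of $s$ is less than $1$,

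$$\mathbb E\Delta_{\ell,Q}\le4\gamma Fd\log(1+2K\beta/\lambda).\tag{13}$$

Let $\omega'$ be $\omega$ with block $\ell$ set to zero, so that $F^{-1/2}\omega_\ell^\top z_i=(\omega-\omega')^\top\xi_i$. Neuron $\ell$ is active on one side of the slab and inactive on the other. Thus

$$[\tilde Jv]_i=\begin{cases}\omega^\top\xi_i,&\tau_i<s-\gamma,\\ \omega'^\top\xi_i,&\tau_i>s+\gamma.\end{cases}$$

Let $V=M([s-\gamma,s+\gamma])$. Use the left-hand interval of Lemma B.1 for $\omega$ and the right-hand interval for $\omega'$. These intervals are disjoint and $2\mu|\omega|^2\le\lambda|v|^2$, so

$$\begin{aligned}\frac1{nF}\sum_{\substack{i\in Q\\ \ell\text{ flips at }i}}(\omega_\ell^\top z_i)^2&\le2\omega^\top V\omega+2\omega'^\top V\omega'\\&\le2(e^{\Delta_{\ell,Q}}-1)\big(\|\tilde Jv\|_n^2+\lambda|v|^2\big).\end{aligned}\tag{14}$$

This holds simultaneously for all $v$.

**Step 4: summation.** Let $D=\sum_{\ell,Q}\Delta_{\ell,Q}$. Since $\lambda\ge1/n$, (13) and the definition of $r$ give

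$$\mathbb ED\le C\gamma F^2\log n\le\frac{C}{C_1\log n},$$

with $C$ independent of $C_1$. For large $C_1$, Markov's inequality gives $D\le\rho^2/(48\log n)$ except with probability $\rho/4$.

On this event, $e^{\Delta_{\ell,Q}}-1\le2\Delta_{\ell,Q}$ for all $\ell,Q$. Substituting (14) into (12) yields the factor $12D\log n\le\rho^2/4$, which proves (10). The total failure probability is at most $\rho/2+1/n+2(d+1)/n^2\le\rho$. ∎

## C Proof of Spectrum and Training Transfer

We use the following form of the intrinsic-dimension matrix Bernstein inequality (Tropp, 2015, Thm. 7.3.1). Let $S_i$ be independent centered symmetric matrices with $\|S_i\|\le L$ and $\sum_i\mathbb ES_i^2\preceq V$. For $s\ge\|V\|^{1/2}+L/3$,

$$\mathbb P\Big(\Big\|\sum_iS_i\Big\|\ge s\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{s^2/2}{\|V\|+Ls/3}\Big).\tag{15}$$

*Proof of Thm. 5.3.* Let $\rho\in(0,1)$ be small in terms of $\eta$. We exclude six events, each of probability at most $\rho$. Put

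$$\Sigma=J^*J,\qquad\Sigma_n=J_n^*J_n,\qquad b=J^*Y,\qquad b_n=J_n^*y_n,$$

and define the dual norms

$$\|v\|_\lambda^2=v^\top(\Sigma+\lambda I)v,\qquad\|g\|_*^2=g^\top(\Sigma+\lambda I)^{-1}g.$$

**Step 1: feature errors.** Let $g$ be a coordinate of $T^kX$ with $k\le K-2$. Given $u_i$, the variables $n[A_n]_{ij}g(u_j)$, $j\ne i$, are independent, bounded by $1$ in magnitude, and have mean $Tg(u_i)$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,

$$\Big|\sum_j[A_n]_{ij}g(u_j)-Tg(u_i)\Big|\le C\sqrt{\log n/n}$$

for all $i$ and all such $g$. The entries of $A_n$ are nonnegative and its row sums are at most $1$. Induction on $k$ therefore gives

$$\max_i|\hat z_i-z_i|\le\delta:=C\sqrt{\log n/n}.$$

Condition on such a sample and apply Prop. B.2. Its hypothesis on $\lambda$ follows from $r_*\le r$ in case (a), and from $r_*\le\sqrt K$ in case (b). In case (c), $r<1/2\le|z_i|$ for all $i$, so $r_*=0$. Thus (8) holds except with probability $\rho$.

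**Step 2: sampling the exact features.** By Markov's inequality,

$$F^{-1}\sum_\ell(a_\ell^2+|w_\ell|^2)\le(d+1)/\rho$$

except with probability $\rho$. For this step, condition only on weights satisfying this bound. The vectors $\varphi_i=(\Sigma+\lambda I)^{-1/2}\psi(z_i)$ are then independent and identically distributed, with

$$|\varphi_i|^2\le R:=\frac{K(d+1)}{\rho\lambda},\qquad \Gamma:=\mathbb E\varphi_i\varphi_i^\top\preceq I.$$

In all three cases $\lambda\ge C\log n/n$. Hence $R/n\le c'/\log n$, where $c'$ can be made arbitrarily small by increasing the constant in the theorem.

Apply (15) with $s=\rho$ and

$$S_i=\frac{\varphi_i\varphi_i^\top-\Gamma}{n},\qquad L=\frac Rn,\qquad V=\frac Rn(\Gamma+e_1e_1^\top).$$

Here $\|V\|\le2R/n$ and $\operatorname{tr}V/\|V\|\le R+1$. Except with probability $\rho$, we obtain

$$\big|\|\tilde Jv\|_n^2-\|Jv\|^2\big|\le\rho\|v\|_\lambda^2\quad\text{for all }v.\tag{16}$$

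The vector $\tilde b=\tilde J^*y_n$ is an average of independent vectors with mean $b$, and $\mathbb E\|\tilde b-b\|_*^2\le R\|Y\|^2/n\le\rho^3$. Two more applications of Markov's inequality give

$$\|\tilde b-b\|_*\le\rho,\qquad\|y_n\|_n^2\le1/\rho.$$

**Step 3: eigenvalues.** From now on, work on the intersection of the events above. By (8) and (16),

$$\|(J_n-\tilde J)v\|_n\le\sqrt2\rho\|v\|_\lambda,\qquad\|\tilde Jv\|_n\le\sqrt2\|v\|_\lambda.$$

It follows that $|\|J_nv\|_n^2-\|\tilde Jv\|_n^2|\le6\rho\|v\|_\lambda^2$ and $\|b_n-\tilde b\|_*\le\sqrt{2\rho}$. With $\zeta=7\sqrt\rho$, which we take to be at most $1/2$,

$$-\zeta(\Sigma+\lambda I)\preceq\Sigma_n-\Sigma\preceq\zeta(\Sigma+\lambda I),\qquad\|b_n-b\|_*\le\zeta.\tag{17}$$

The nonzero eigenvalues of $\Sigma$ and $\Sigma_n$ are those of $\Theta$ and $\Theta_n$. The min-max principle gives the eigenvalue claim with $\zeta$ in place of $\eta$.

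**Step 4: training.** Let $t\le1/\lambda$. We can write $b=\Sigma^{1/2}b_0$ with $|b_0|\le1$, and $\dot\theta(s)=e^{-s\Sigma}b$. Spectral calculus gives, for $0<s\le t$,

$$\|\theta(s)\|_\lambda^2\le1+\lambda s\le2,\qquad\|\dot\theta(s)\|_\lambda^2\le\sup_{x\ge0}(x+\lambda)xe^{-2sx}\le s^{-2}.$$

The difference $\delta\theta=\theta_n-\theta$ solves $\frac{d}{ds}\delta\theta=-\Sigma_n\,\delta\theta+g(s)$, where $g(s)=b_n-b-(\Sigma_n-\Sigma)\theta(s)$. By (17),

$$\|g(t)\|_*\le3\zeta,\qquad\|g(s)-g(t)\|_*\le\zeta\log(t/s).$$

Variation of constants gives

$$\delta\theta(t)=\int_0^te^{-s\Sigma_n}\,ds\;g(t)+\int_0^te^{-(t-s)\Sigma_n}\big(g(s)-g(t)\big)\,ds.$$

The matrix $P=\Sigma_n+\lambda I$ commutes with $\Sigma_n$ and satisfies

$$\Big\|P\int_0^te^{-s\Sigma_n}ds\Big\|\le2,\qquad\|Pe^{-s\Sigma_n}\|\le\frac1s+\lambda.$$

Also $P\succeq(\Sigma+\lambda I)/2$, so $\|v\|_\lambda\le\sqrt2|P^{1/2}v|$ and $|P^{-1/2}g|\le\sqrt2\|g\|_*$. Therefore

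$$\|\delta\theta(t)\|_\lambda\le2\zeta\Big[6+\int_0^t\Big(\frac1{t-s}+\lambda\Big)\log\frac ts\,ds\Big]=2\zeta\Big(6+\frac{\pi^2}6+\lambda t\Big)\le18\zeta.$$

In particular, $\|J\theta_n(t)-J\theta(t)\|\le18\zeta$.

Finally, $\Pi=2b^\top\theta-\theta^\top\Sigma\theta$ and $\Pi_n=2b_n^\top\theta_n-\theta_n^\top\Sigma_n\theta_n$, so

$$\Pi_n-\Pi=2(b_n-b)^\top\theta_n+2b^\top\delta\theta-\theta_n^\top(\Sigma_n-\Sigma)\theta_n-\delta\theta^\top\Sigma(\theta_n+\theta).$$

Each term is $O(\zeta)$, by (17), the bounds on $\theta$ and $\delta\theta$, and $\|b\|_*\le1$. Choosing $\rho$ small enough in terms of $\eta$ completes the proof. ∎

**Smooth activations.** Suppose instead that $\sigma'$ is bounded and Lipschitz, and allow constants to depend on $\sigma$. The blocks of $\psi(z)$ are $F^{-1/2}(a_\ell\sigma'(w_\ell^\top z)z,\ \sigma(w_\ell^\top z))$. For $|z|,|\hat z|\le\sqrt K$, they satisfy

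$$\mathbb E|\psi(\hat z)-\psi(z)|^2\le C|\hat z-z|^2,\qquad|\psi(z)|^2\le\frac CF\sum_\ell(1+a_\ell^2+|w_\ell|^2).$$

The first bound and Markov's inequality give (8) whenever $\lambda\ge C\delta^2/\rho^3$, at every width. The second gives the bound on $|\varphi_i|^2$ in Step 2, with $R$ changed by a constant factor. The rest of the proof is unchanged, so $\lambda\ge C\log n/n$ suffices.
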